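# How Many Solutions Does a Filtered `tree` Constraint Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `tree` constraint partitions an $n$-node digraph into anti-arborescences whose roots lie in a prescribed set. Generalized arc-consistency guarantees one solution per arc. This paper asks how many solutions it guarantees in total, given the domain sizes $d_v$. When the number of trees is free, we prove the lower bound $\prod_v\max(1,d_v-1)^{1/2}$, which some instances attain within a factor 4. If every circuit-free assignment of at most $j$ successors extends to a solution, the exponent becomes $j/(j+1)$, with $d_v-1$ replaced by $d_v-2^j-j+1$. This exponent is optimal. For $d$-out-regular digraphs without parallel arcs that are $k$-connected to their roots, the least growth rate of the number of solutions is $(1-o(1))\,d^{1-1/k}$ as $d\to\infty$, uniformly in $2\le k\le d$. When the number of trees is bounded by a constant and all domains have size at least $d\ge 6$, arc-consistency guarantees $\exp(\Theta(\sqrt{nd}\,\log d))$ solutions, and in general no more.

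## 1 Introduction

A filtering algorithm replaces the solutions of a constraint by a Cartesian product of domains. The quality of this approximation matters, since search heuristics use domain sizes or solution counts to decide where to branch [15]. For some constraints, large domains force many solutions. For example, a satisfiable `alldifferent` constraint on $n$ variables with domains of size at least $d\le n$ has at least $d!$ solutions [12].

The `tree` constraint was introduced by Beldiceanu, Flener and Lorca [5]. Fages and Lorca [8] showed that one rule based on dominators removes, in linear time, every arc that belongs to no tree partition. This gives Generalized Arc-Consistency (GAC). We ask the following question: *once this rule has nothing left to remove, how many solutions must there be, and how much would stronger consistency add?*

In undirected graphs, connectivity is enough. A connected $d$-regular graph has $((1-o(1))d)^n$ spanning trees as $d\to\infty$ [1, 13]. Digraphs behave differently. With all domains of size $d$, a satisfiable instance may have at most $d^d$ solutions, however large $n$ is. We show that GAC raises the guarantee to about $d^{n/2}$. Consistency on pairs of arcs raises it to about $d^{2n/3}$, consistency on triples to about $d^{3n/4}$, and so on. If at most $\ell$ trees are allowed, the first $\ell$ levels of this hierarchy give only a stretched exponential. The same sequence of exponents then starts at level $\ell+1$.

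Section 2 defines the levels of consistency. Section 3 reviews earlier work and states the published results that we use. Section 4 proves the lower bounds, first for GAC (Section 4.1), then for all levels (Section 4.2, which contains the main result), and then for a bounded number of trees (Section 4.3). Finally, Section 5 constructs instances that match them.

## 2 Graph Theory Definitions

Throughout, $G=(V,A)$ is a digraph with $n$ nodes and $m$ arcs. Loops are allowed, but parallel arcs are not. The *domain* of a node $v$ is the set of arcs with tail $v$, and its size is the out-degree $d_v$, loop included. A node with a loop is a *potential root*. A *circuit* is a directed cycle of length at least two. A *sink component* is a strongly connected component that no arc leaves. We write $\langle x\rangle=\max(1,x)$.

**Definition 1.** *A* partial solution *is a set of arcs with distinct tails and no circuit. A* solution*, or* tree partition*, is a partial solution with $n$ arcs. Its number of trees is its number of loops. An arc is* supported *if it belongs to a solution. We denote by $\tau(G)$ the number of solutions, and by $\tau_\ell(G)$ the number of those with at most $\ell$ trees.*

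Let $\hat G$ be obtained from $G$ by adding a node $s$ and replacing each loop $(r,r)$ with the arc $(r,s)$. We identify the arcs of $G$ and $\hat G$. The solutions of $G$ are then the spanning anti-arborescences of $\hat G$ rooted at $s$.

A digraph has a solution if and only if every node reaches a potential root, that is, every sink component contains one. In that case, the least number of trees is the number of sink components [5]. For a partial solution $F$, let $G_F$ be obtained from $G$ by deleting every arc outside $F$ that shares its tail with an arc of $F$. The solutions of $G_F$ are the solutions of $G$ that contain $F$.

The next notion is modelled on Plummer's extendability of matchings [16].

**Definition 2.** *Let $j,\ell\ge1$. The digraph $G$ is $j$-*extendable *if every partial solution with at most $j$ arcs is contained in a solution. It is $(j,\ell)$-*extendable *if every partial solution with at most $j$ arcs, of which at most $\ell$ are loops, is contained in a solution with at most $\ell$ trees.*

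The case $j=1$ is GAC on the arcs, with the number of trees respectively free or bounded by $\ell$.

**Definition 3.** *A node* escapes *a set $X\subseteq V$ if it reaches a potential root in $G-X$. The digraph $G$ is $k$-*connected to its roots *if, whenever $|X|<k$, every node outside $X$ escapes $X$.*

This is rooted $k$-connectivity of $\hat G$ towards $s$.

**Proposition 1.** *A digraph that is $(j+1)$-connected to its roots is $j$-extendable.*

*Proof.* Let $F$ be a partial solution with at most $j$ arcs, and let $X$ be its set of tails. Every node outside $X$ escapes $X$, so it reaches a potential root in $G_F$. From a node of $X$, the arcs of $F$ lead out of $X$ or to a loop of $F$. Hence $G_F$ has a solution. □

## 3 Counting Tree Partitions: A Survey

### 3.1 The Filtering Rule

Assume that $G$ has a solution. A node $x$ *dominates* $y$ if every path from $y$ to $s$ in $\hat G$ contains $x$. Dominance is the ancestor relation of a tree rooted at $s$, the *dominator tree*. The rule of Fages and Lorca [8] reads as follows in our notation.

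**(R)** *An arc $(x,y)$ of $G$ with $x\ne y$ is supported if and only if $y$ escapes $\{x\}$, that is, $x$ does not dominate $y$.*

### 3.2 Known Bounds

The number $\tau(G)$ is a determinant [18], so it is easy to compute for a given instance. Our problem is to find its minimum over a class of instances.

For undirected graphs of large minimum degree, Alon [1] and Kostochka [13] obtained asymptotically sharp bounds in terms of the degrees. For digraphs, recent extremal results concern the orientations of a given graph, especially the Eulerian ones [3, 14]. Enumeration algorithms also work with digraphs whose arcs are all supported, but they only need counts that are polynomial in $m$ [10]. Entropy methods estimate the number of common bases of two matroids within a factor exponential in the rank [2]. They start from a fractional solution, and their error affects the growth rate that we want to determine.

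The closest work is that of Daligault and Thomassé [7]. Using the directed $s$-$t$ numberings of Cheriyan and Reif [6], they cover a rooted 2-connected digraph by two acyclic subgraphs in order to find a tree with many leaves. Section 4.1 applies their idea to counting. Two subgraphs only give the exponent $1/2$, and the higher levels require a different argument. We know of no earlier determination of the exponents for these levels, for higher rooted connectivity, or for a bounded number of trees.

### 3.3 Three Tools

We state the following theorems with arcs directed towards $s$.

**(T1) Low-high orders** (Georgiadis and Tarjan [11]). *If every node reaches $s$, one can compute in linear time a preorder $<$ of the dominator tree with the following property. Every node $v\ne s$ has an arc to its parent in that tree, or has two successors $u,w$ such that $u<v<w$ and $w$ is not a descendant of $v$.*

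**(T2) Fault-tolerant reachability** (Baswana, Choudhary and Roditty [4]). *For every digraph, node $s$ and integer $j\ge 1$, there is a spanning subgraph with out-degrees at most $2^j$ that has the following property. After the deletion of any set of at most $j$ arcs, the same nodes reach $s$ in the subgraph as in the digraph.*

**(T3) Duality** (Fulkerson [9]). *Suppose that every node of $V$ reaches $s$ and that the arcs have costs $c(a)\ge0$. There are a laminar family $\mathcal D$ of nonempty subsets of $V$ and numbers $y_D>0$ such that $\sum_{D\in\mathcal D} y_D$ is the minimum cost of a spanning anti-arborescence rooted at $s$, and*

$$\sum_{D\in\mathcal D:\ a\text{ leaves }D}y_D\le c(a)\qquad\text{for every arc }a. \tag{1}$$

Here *laminar* means that any two sets are disjoint or nested.

## 4 Lower Bounds for the `tree` Constraint

### 4.1 Arc-Consistent Instances

We first show that the filtered domains are covered by two Cartesian products that consist entirely of solutions.

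**Proposition 2.** *Let $G$ be 1-extendable. Then $A$ is the union of two sets $A_1,A_2$, computable in $O(n+m)$ time, each of which meets every domain and contains no circuit. Moreover,*

$$\tau(G)\ \ge\ \prod_{v\in V}\langle d_v-1\rangle^{1/2}.$$

*Proof.* Let $<_1$ be the order of (T1) for $\hat G$. Let $<_2$ be the preorder obtained by reversing the order of the children at every node of the dominator tree. An ancestor precedes its descendants in both orders, and two unrelated nodes appear in opposite orders. Let $A_i$ consist of the arcs $(v,u)$ of $\hat G$ with $u<_i v$. Neither set contains a circuit.

By (R), no arc goes from a node to one of its descendants, so $A=A_1\cup A_2$. An arc from $v$ to its parent lies in both sets. If there is no such arc, (T1) provides $(v,u)\in A_1$ and $(v,w)\in A_2$.

Let $a_v$ and $b_v$ be the numbers of arcs with tail $v$ in $A_1$ and $A_2$. We have $a_v,b_v\ge1$ and $a_v+b_v\ge d_v$, hence $a_vb_v\ge\langle d_v-1\rangle$. Any choice of one arc of $A_i$ per node is a solution. Therefore $\tau(G)^2\ge\prod_v a_v\prod_v b_v$, and the bound follows. □

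*Remark 1.* Suppose that a digraph has a solution and that $N$ of its nodes each have at least $t\ge2$ supported outgoing arcs. Deleting the unsupported arcs and applying Proposition 2 gives at least $(t-1)^{N/2}$ solutions.

### 4.2 Higher Levels of Consistency

The proof has three steps. We reserve a few arcs per node that preserve all escapes. We then move the weight of almost all other arcs of a node onto a single arc, without increasing the weighted number of solutions. Finally, we find one solution that uses most of these heavy arcs. Its weight alone gives the bound.

**Definition 4.** *A spanning subgraph $H$ of $G$ is a $j$-*certificate *if, whenever $|X|\le j$, every node that escapes $X$ in $G$ also escapes $X$ in $H$. The potential roots of $H$ are the nodes whose loop belongs to $H$.*

**Proposition 3.** *Every digraph has a $j$-certificate with out-degrees at most $2^j$. A digraph that is $(j+1)$-connected to its roots has one with out-degrees at most $j+1$.*

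*Proof.* In $\hat G$, split each $v\in V$ into an arc $(v^-,v^+)$, with the old arcs entering $v^-$ and leaving $v^+$. A node $v$ escapes $X$ exactly when $v^-$ reaches $s$ after the deletion of the arcs $(x^-,x^+)$ for $x\in X$. The old arcs retained by (T2) thus form the first certificate.

The second statement follows from a standard argument. Take an arc-minimal spanning subgraph $H$ that is $(j+1)$-connected to its roots. It is a $j$-certificate. Suppose that $v$ has out-degree greater than $j+1$ in $H$. If $v$ has a loop, delete another arc with tail $v$. Otherwise, Menger's theorem gives $j+1$ internally disjoint paths from $v$ to $s$ in $\hat H$, and we delete an arc with tail $v$ that lies on none of them.

In both cases, $v$ still escapes every set of at most $j$ other nodes. Any escape path that used the deleted arc can therefore be rerouted from $v$. This contradicts minimality. □

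**Proposition 4.** *Let $j\ge1$ and let $H$ be a spanning subgraph of $G$ with out-degrees at most $b$. Put $\mu_v=d_v-b-j+1$ and $U=\{v:\mu_v\ge1\}$. There is a set $F=\{f_v:v\in U\}$ of arcs, where $f_v$ has tail $v$, such that:*

1. *$F$ contains no circuit of length at most $j$;*
2. *every solution $T\subseteq H\cup F$ satisfies $\tau(G)\ge\prod_{v\in U:\ f_v\in T}\mu_v$.*

*Proof.* For nonnegative arc weights $w$, let

$$Z(w)=\sum_{T\text{ solution of }G}\ \prod_{a\in T}w(a).$$

A solution contains exactly one arc from each domain. For each node $v$ we can therefore write

$$Z(w)=\sum_{a\text{ with tail }v}w(a)\,z_a, \tag{2}$$

where the coefficients $z_a$ do not depend on the weights in the domain of $v$.

Start with $w\equiv1$, so that $Z(w)=\tau(G)$, and with $F=\emptyset$. We treat the nodes of $U$ one at a time. When $v$ is treated, call an arc of its domain *eligible* if it is outside $H$ and its addition to $F$ creates no circuit of length at most $j$. Let $f_v$ be an eligible arc with the least current coefficient $z_a$. Move all the weight of the eligible arcs onto $f_v$, and add $f_v$ to $F$. By (2), this does not increase $Z(w)$.

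The order of treatment follows the chosen arcs. If the head of $f_v$ is an untreated node of $U$, it is treated next. Otherwise the current *run* ends, and a new run starts at any untreated node of $U$.

An arc chosen in a completed run points to a node of a completed run or to a node outside $U$. Hence, when $v$ is treated, the only other nodes from which $F$ leads to $v$ are the earlier nodes of the current run. They form a single path ending at $v$. Since there are no parallel arcs, at most one arc with tail $v$ closes a circuit of each length $2,\dots,j$. Thus at least $d_v-b-(j-1)=\mu_v$ arcs are eligible, and each of them still has weight 1.

At the end, every arc of $H$ has weight 1, each $f_v$ has weight at least $\mu_v$, and $Z(w)\le\tau(G)$. The term of $T$ in $Z(w)$ gives the second statement. □

Moving weight by linearity is a familiar device in the study of permanents (see [17]). The order of treatment resembles that of Wilson's algorithm [19].

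**Proposition 5.** *Let $G$ be $j$-extendable and let $H$ be a $j$-certificate. Let $F=\{f_v:v\in U\}$ be a set of arcs of $G$, where $f_v$ has tail $v$, with no circuit of length at most $j$. For any numbers $\omega_v\ge0$, there is a solution $T\subseteq H\cup F$ such that*

$$\sum_{v\in U:\ f_v\notin T}\omega_v\ \le\ \frac1{j+1}\sum_{v\in U}\omega_v .$$

*Proof.* Let $J=H\cup F$. Taking $X=\emptyset$ in Definition 4 shows that $J$ has a solution. Set $\omega_v=0$ for $v\notin U$. Give cost 0 to the arcs of $F$, and cost $\omega_v$ to every other arc with tail $v$. The left-hand side above is then the cost of $T$. Apply (T3) to $\hat J$.

Let $D\in\mathcal D$. Following [5], call a node a *winner* of $D$ if it is the tail of an arc of $\hat J$ that leaves $D$. Let $X$ be the set of winners of $D$. It is nonempty because $J$ has a solution. We claim that $|X|\ge j+1$.

By (1), no arc of cost 0 leaves $D$. Hence every $x\in X$ belongs to $U$, and the head of $f_x$ in $\hat J$ lies in $D$. Suppose that $|X|\le j$. Then $\{f_x:x\in X\}$ contains no circuit, so it is contained in a solution $T'$ of $G$. Follow $T'$ from a node of $X$ to $s$, and let $x$ be the last node of $X$ on this path. The next node $u$ is the head of $f_x$, so $u\in D$.

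The rest of the path shows that $u$ escapes $X$ in $G$. Therefore $u$ escapes $X$ in $H$. But every path from $u$ to $s$ in $\hat H$ leaves $D$, and it does so from a node of $X$. This contradiction proves the claim.

Now fix a node $v$. The sets of $\mathcal D$ of which $v$ is a winner all contain $v$, so they are nested. An arc with tail $v$ that leaves the largest of them leaves all of them. By (1), their values $y_D$ sum to at most $\omega_v$. Summing over $v$ and using the claim, we obtain

$$(j+1)\sum_{D\in\mathcal D}y_D\le\sum_{v\in U}\omega_v .$$

By (T3), a minimum-cost solution of $J$ has the required property. □

*Remark 2.* Take $j=1$, $H=G$ and unit weights. Then Proposition 5 says that, after GAC, any assignment from the domains can be turned into a solution by changing at most half of the variables.

We can now state the main result.

**Proposition 6.** *If $G$ is $j$-extendable, then*

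$$\tau(G)\ \ge\ \prod_{v\in V}\langle d_v-2^j-j+1\rangle^{\,j/(j+1)}.$$

*If $G$ is $k$-connected to its roots, with $k\ge2$, then*

$$\tau(G)\ \ge\ \prod_{v\in V}\langle d_v-2k+2\rangle^{\,1-1/k}.$$

*Proof.* In the second case put $j=k-1$, so that $G$ is $j$-extendable by Proposition 1. Proposition 3 gives a $j$-certificate $H$ with out-degrees at most $b$, where $b=2^j$ in the first case and $b=k$ in the second. Take $F$ from Proposition 4, and take $T$ from Proposition 5 with $\omega_v=\ln\mu_v$. Then

$$\ln\tau(G)\ \ge\sum_{v\in U:\ f_v\in T}\ln\mu_v\ \ge\ \frac j{j+1}\sum_{v\in U}\ln\mu_v\ =\ \frac j{j+1}\sum_{v\in V}\ln\langle d_v-b-j+1\rangle .$$

Substituting the two values of $b$ gives the two bounds. □

### 4.3 A Bounded Number of Trees

Allowing at most $\ell$ trees costs at most $\ell$ levels of consistency.

**Proposition 7.** *Let $G$ be $(j,\ell)$-extendable with $i=j-\ell\ge1$, and let all out-degrees be at least $d$. Then*

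$$\tau_\ell(G)\ \ge\ \langle d-2^i-i\rangle^{\,(n-\ell)\,i/(i+1)}.$$

*Proof.* If $G$ has at most $\ell$ potential roots, then it is $i$-extendable and $\tau_\ell(G)=\tau(G)$, so Proposition 6 applies.

Otherwise, choose a set $F_0$ of $\ell$ loops. Let $G'$ be $G_{F_0}$ with all other loops deleted. If $F$ is a partial solution of $G'$ with at most $i$ arcs, then $F\cup F_0$ is a partial solution of $G$ with at most $j$ arcs and exactly $\ell$ loops. It extends to a solution with at most $\ell$ trees, which must be a solution of $G'$. Thus $G'$ is $i$-extendable. All but $\ell$ of its nodes have out-degree at least $d-1$, and Proposition 6 concludes. □

The remaining levels, which include GAC, need a separate argument.

**Proposition 8.** *Let $G$ be $(1,\ell)$-extendable, let all out-degrees be at least $d\ge6$, and put $t=\lfloor d/2\rfloor$. Then*

$$\tau_\ell(G)\ \ge\ (t-1)^{\sqrt{nt}/4}.$$

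*Proof.* We look for a set of at most $\ell$ potential roots for which many nodes have $t$ supported arcs.

*Choices of roots.* Let $R_0$ contain one potential root from each sink component, and let $G_0$ be $G$ with the loops outside $R_0$ deleted. For a potential root $r$ of $G$, define $R_r$ as follows. If $r$ lies in a sink component, it replaces the representative of that component in $R_0$. Otherwise, $R_r=R_0\cup\{r\}$. Let $G_r$ be $G$ with the loops outside $R_r$ deleted.

Some solution with at most $\ell$ trees contains the loop at $r$, and it has a root in every sink component. Hence $|R_0|\le|R_r|\le\ell$. Each of $G_0$ and $G_r$ has a solution, and all their solutions are counted by $\tau_\ell(G)$.

*Rich and poor nodes.* Let $\Delta(x)$ be the set of proper descendants of $x$ in the dominator tree of $\hat G_0$. Call $x\in V$ *poor* if it has at least $t$ successors in $\Delta(x)$, and *rich* otherwise. Let $N$ be the number of rich nodes. By (R), a rich node has at least $(d-1)-(t-1)\ge t$ supported arcs in $G_0$. We use three facts.

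(a) Every successor of a node of $\Delta(x)$ lies in $\Delta(x)\cup\{x\}$. This follows from the definition of dominance.

(b) Every node of $\Delta(p)$ reaches $p$ inside $\Delta(p)\cup\{p\}$. Indeed, it reaches $R_0$ through $p$, and (a) applies until the first visit to $p$.

(c) Every poor node $p$ reaches a potential root $r(p)$ of $G$ inside $\Delta(p)\cup\{p\}$. Indeed, an arc $(p,y)$ with $y\in\Delta(p)$ is supported in $G$. So $y$ escapes $\{p\}$ in $G$, and by (a) it does so inside $\Delta(p)$.

*Marked nodes.* The *zone* of a poor node $p$ is the set of rich nodes whose nearest poor ancestor is $p$. Call $p$ *special* if its zone has at least $t$ nodes. Zones are disjoint, so there are at most $N/t$ special nodes.

Form a forest on the poor nodes by linking each one to its nearest poor proper ancestor, if any. Every leaf of this forest is special. *Mark* the special nodes and the nodes with at least two children in the forest. At most $2N/t$ nodes are marked.

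An unmarked poor node $x$ has exactly one child in the forest. Let $p(x)$ be the first marked node reached by descending from $x$. Every marked node of $\Delta(x)$ lies in $\Delta(p(x))\cup\{p(x)\}$.

*One root serves all of $\Delta(x)$.* Let $x$ be poor and unmarked, let $y\in\Delta(x)$, and let $Y$ be the set of nodes reachable from $y$ in $G-x$. We claim that $r(p(x))\in Y$. By (a), $Y\subseteq\Delta(x)$. By (b), if a node lies in $Y$, so do all its ancestors in $\Delta(x)$.

Suppose first that $Y$ contains no poor node. Then $Y$ lies in the zone of $x$. It contains $y$ and all successors of $y$ other than $x$, so $|Y|\ge d-1\ge t$. This makes $x$ special, a contradiction.

We can therefore choose a poor node $z\in Y$ with no poor proper descendant in $Y$. Its successors in $\Delta(z)$ belong to $Y$, together with their ancestors in $\Delta(z)$. These successors thus lie in the zone of $z$, and $z$ is special. It follows that $z\in\Delta(p(x))\cup\{p(x)\}$. Now (b) gives $p(x)\in Y$, and (c) gives $r(p(x))\in Y$, as claimed.

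By (R), the node $x$ has at least $t$ supported arcs in $G_{r(p(x))}$.

*Counting.* Let $K$ be the largest number of unmarked poor nodes with the same value $p(x)$, and put $Q=\max(N,K)$. Remark 1, applied to $G_0$ or to the appropriate $G_r$, gives $\tau_\ell(G)\ge(t-1)^{Q/2}$.

We have $N\ge t$, because either some node is special or all $n\ge d$ nodes are rich. So $Q\ge t\ge3$. Finally, $n\le N+(2N/t)(1+K)$, which yields

$$nt\le Qt+2Q+2Q^2\le4Q^2 .$$

Hence $Q\ge\sqrt{nt}/2$. □

## 5 Extremal Study

This section shows that the bounds of Section 4 have the right order. We begin with Proposition 2, which is tight up to an absolute constant.

**Proposition 9.** *Let $e_1,\dots,e_q\ge3$ be integers. There is a 1-extendable digraph whose out-degrees other than 1 are $e_1,e_1,\dots,e_q,e_q$, and for which $\tau(G)<4\prod_v\langle d_v-1\rangle^{1/2}$.*

*Proof.* A *link* is a path of two arcs through a new node of out-degree 1. Take nodes $v_0,\dots,v_{2q+1}$, where the domains of $v_0$ and $v_{2q+1}$ contain only a loop. For $1\le i\le q$, give $v_i$ one link to $v_{i-1}$ and $e_i-1$ links to $v_{i+1}$. The right half is the mirror image of the left half.

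An assignment is a solution exactly when, for some $c\in\{0,\dots,2q\}$, the nodes $v_1,\dots,v_c$ point left and $v_{c+1},\dots,v_{2q}$ point right. Taking $c=0$ and $c=2q$ shows that every arc is supported. Put $P=\prod_i(e_i-1)$, which is the bound of Proposition 2. A value $c\le q$ accounts for $\prod_{c<i\le q}(e_i-1)\le2^{-c}P$ solutions. By symmetry, $\tau(G)<4P$. □

The other instances are built from a common gadget. Let $d\ge2$, $1\le k\le d$ and $h\ge1$. An *arm* consists of a *core* $\{c_1,\dots,c_d\}$ and $k$ disjoint directed paths $P_1,\dots,P_k$ of $h$ nodes each. It has the following additional arcs.

- Each $c_i$ has an arc to every other core node, and an arc to the first node of $P_{\min(i,k)}$.
- Each path node, except the last node of its path, has arcs to $c_1,\dots,c_{d-1}$.

The arcs leaving the last nodes are specified in each construction. The $k$ disjoint paths formed by $c_i$ followed by $P_i$, for $i\le k$, are the *routes* of the arm.

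**Proposition 10.** *For $d\ge2$, $1\le k\le d$ and infinitely many $n$, there is a digraph that is $k$-connected to its roots, has all out-degrees equal to $d$, and satisfies*

$$\tau(G)\le k\,d^{(1-1/k)n+d/k}.$$

*Proof.* Take one arm, and give the last node of each path a loop and arcs to $c_1,\dots,c_{d-1}$. All out-degrees equal $d$, and $n=d+kh$.

Let $|X|<k$. Some route avoids $X$, so every core node outside $X$ escapes $X$. A path node outside $X$ has a successor in the core outside $X$, unless $X=\{c_1,\dots,c_{d-1}\}$. In that case it escapes along its own path.

In a solution, follow the arcs from a core node to its root. After its last visit to the core, this path traverses some $P_i$ entirely and ends with its loop. This determines the arcs of $h$ nodes. Hence $\tau(G)\le k\,d^{n-h}$. □

By Proposition 1, the case $k=j+1$ shows that the exponent $j/(j+1)$ in Proposition 6 is optimal.

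We can also determine the growth rate itself. Let $\gamma(d,k)$ be the lower limit of $\tau(G)^{1/n}$ as $n\to\infty$, over the digraphs that have all out-degrees equal to $d$ and are $k$-connected to their roots.

**Proposition 11.** *For $2\le k\le d$,*

$$\langle d-2k+2\rangle^{1-1/k}\ \le\ \gamma(d,k)\ \le\ d^{1-1/k}.$$

*Moreover, $\gamma(d,k)=(1-o(1))\,d^{1-1/k}$ as $d\to\infty$, uniformly in $k$.*

*Proof.* The two inequalities follow from Propositions 6 and 10. For $d\ge9$, apply Proposition 6 with $k'=\min(k,\lfloor\sqrt d\rfloor)$ in place of $k$. Since $1/k'\le1/k+1/\lfloor\sqrt d\rfloor$, we get

$$\gamma(d,k)\ \ge\ \Bigl(1-\frac2{\sqrt d}\Bigr)\,d^{-1/\lfloor\sqrt d\rfloor}\,d^{1-1/k}.$$

The first two factors tend to 1 and do not depend on $k$. □

*Remark 3.* The undirected growth rate $(1-o(1))d$ of [1] is therefore guaranteed in digraphs if and only if $k/\log d\to\infty$.

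It remains to treat a bounded number of trees.

**Proposition 12.** *Fix $j,\ell\ge1$ and $d\ge j+2$. For infinitely many $n$, there is a $(j,\ell)$-extendable digraph with all out-degrees at least $d$ such that:*

1. *$\tau_\ell(G)\le d^{\,in/(i+1)+o(n)}$ if $i=j-\ell\ge1$;*
2. *$\tau_\ell(G)\le d^{\,(\ell+4)\sqrt{nd}}$ if $j\le\ell$.*

*Proof.* Put $k=\max(1,j-\ell+1)$, so that $j\le\ell+k-1$. Take $q>\ell$ disjoint arms and a *hub* of $d$ new nodes. Give every core node a loop. Give the last node of every path an arc to each hub node, and give every hub node an arc to each of the $qd$ core nodes. All out-degrees are at least $d$, and $n=d+q(d+kh)$.

*Extendability.* Let $F$ be a partial solution with at most $j$ arcs, of which $\lambda\le\ell$ are loops. Call a node *free* if it is not the tail of an arc of $F$. Let $C$ be a sink component of $G_F$. If $C$ has no free node, it is a single core node whose loop is in $F$.

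Suppose that $C$ has a free node. Every free node has at least $d-1>j$ successors in a core or in the hub, so one of them is free. For a hub node, these successors are core nodes. Hence $C$ contains a free core node, which is a potential root, and therefore contains its whole core. This proves that $G_F$ has a solution, and it remains to bound the number of sink components by $\ell$.

If some sink component contains a free hub node, it contains all the cores and is the only sink component. Otherwise, let $\sigma$ be the number of sink components that contain a whole core. For each of them, every route of the corresponding arm contains the tail of an arc of $F$, since otherwise the component would contain the whole hub. These $k$ arcs are not loops: path nodes have none, and a node whose loop is in $F$ forms a sink component by itself.

Thus $\lambda+k\sigma\le j\le\ell+k-1$. There are $\lambda+\sigma$ sink components. This number is at most $\ell$ if $\sigma=0$, and at most $\ell+(k-1)(1-\sigma)\le\ell$ if $\sigma\ge1$.

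*Counting.* A solution with at most $\ell$ trees has no root in at least $q-\ell$ arms. In each such arm, it contains all $h-1$ arcs of some path $P_a$. Record for each arm the index of such a path, or the fact that there is none. This gives

$$\tau_\ell(G)\ \le\ (k+1)^q\,(qd)^d\,(d+1)^{qd}\;d^{\,qkh-(q-\ell)(h-1)}. \tag{3}$$

If $j>\ell$, then $k=i+1$. Let $h=q\to\infty$. Then $n\sim kq^2$, and (3) gives $\log_d\tau_\ell(G)\le(k-1)q^2+O(q)$, which is the first statement.

If $j\le\ell$, then $k=1$. Take $h=qd$, so that $n\ge q^2d$. The logarithms to base $d$ of the four factors in (3) are at most $q$, $qd$, $2qd$ and $\ell qd+q$. Their sum is at most $(\ell+4)qd\le(\ell+4)\sqrt{nd}$. □

Table 1 collects the results for domains of size at least $d$.

| Hypothesis | Every instance has at least | For infinitely many $n$, some instance has at most |
|---|---|---|
| Satisfiable | $1$ | $d^{\,d}$ |
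| GAC | $(d-1)^{n/2}$ | $d^{\,n/2+O(d)}$ |
| $j$-extendable | $\langle d-2^j-j+1\rangle^{jn/(j+1)}$ | $d^{\,jn/(j+1)+O(d)}$ |
| $k$-connected to its roots | $\langle d-2k+2\rangle^{(1-1/k)n}$ | $d^{\,(1-1/k)n+O(d)}$ |
| $(j,\ell)$-extendable, $j\le\ell$ | $(t-1)^{\sqrt{nt}/4}$ | $d^{\,(\ell+4)\sqrt{nd}}$ |
| $(j,\ell)$-extendable, $i=j-\ell\ge1$ | $\langle d-2^i-i\rangle^{i(n-\ell)/(i+1)}$ | $d^{\,in/(i+1)+o(n)}$ |

**Table 1.** Number of solutions for fixed $d\ge\max(6,j+2,k)$, with $t=\lfloor d/2\rfloor$. The last two rows count solutions with at most $\ell$ trees.

## 6 Conclusion

We have determined how the guaranteed number of solutions of the `tree` constraint grows with the level of consistency. With a free number of trees and domains that are large in terms of $j$, level $j$ guarantees roughly the power $j/(j+1)$ of the size of the search space, and no larger power. In particular, the linear-time rule of Fages and Lorca guarantees roughly its square root. An upper bound $\ell$ on the number of trees delays this hierarchy by exactly $\ell$ levels.

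Two refinements remain open. We do not know whether $\tau(G)\ge\prod_v\langle d_v-1\rangle^{j/(j+1)}$ holds for every $j$-extendable digraph, as it does for $j=1$. The constant in the exponent $\sqrt{nd}\,\log d$ is also undetermined.

## References

1. N. Alon. The number of spanning trees in regular graphs. *Random Structures & Algorithms*, 1(2):175–181, 1990.
2. N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *FOCS'18*, pages 35–46, 2018.
3. A. Bandekar, P. Csikvári, B. Mascuch, D. Tárkányi, M. Telekes, and L. Tóthmérész. Extremal number of arborescences. arXiv:2409.17893, 2024.
4. S. Baswana, K. Choudhary, and L. Roditty. Fault-tolerant subgraph for single-source reachability: General and optimal. *SIAM J. Comput.*, 47(1):80–95, 2018.
5. N. Beldiceanu, P. Flener, and X. Lorca. The tree constraint. In *CPAIOR'05*, volume 3524 of *LNCS*, pages 64–78, 2005.
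6. J. Cheriyan and J.H. Reif. Directed $s$-$t$ numberings, rubber bands, and testing digraph $k$-vertex connectivity. *Combinatorica*, 14(4):435–451, 1994.
7. J. Daligault and S. Thomassé. On finding directed trees with many leaves. In *IWPEC'09*, volume 5917 of *LNCS*, pages 86–97, 2009.
8. J.-G. Fages and X. Lorca. Revisiting the tree constraint. In *CP'11*, volume 6876 of *LNCS*, pages 271–285, 2011.
9. D.R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. *Mathematical Programming*, 6:1–13, 1974.
10. P. Gawrychowski and M. Knapik. Enumerating all directed spanning trees in optimal time. arXiv:2603.11763, 2026.
11. L. Georgiadis and R.E. Tarjan. Dominator tree certification and divergent spanning trees. *ACM Transactions on Algorithms*, 12(1), article 11, 2016. Preliminary version: arXiv:1210.8303.
12. M. Hall, Jr. Distinct representatives of subsets. *Bull. Amer. Math. Soc.*, 54:922–926, 1948.
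13. A.V. Kostochka. The number of spanning trees in graphs with a given degree sequence. *Random Structures & Algorithms*, 6:269–274, 1995.
14. J. Liu and Z. Xu. Extremal arborescences in graph orientations. arXiv:2610.25886, 2026.
15. G. Pesant, C.-G. Quimper, and A. Zanarini. Counting-based search: Branching heuristics for constraint satisfaction problems. *J. Artificial Intelligence Research*, 43:173–210, 2012.
16. M.D. Plummer. On $n$-extendable graphs. *Discrete Mathematics*, 31:201–210, 1980.
17. A. Schrijver. Counting 1-factors in regular bipartite graphs. *J. Combin. Theory Ser. B*, 72:122–135, 1998.
18. W.T. Tutte. The dissection of equilateral triangles into equilateral triangles. *Proc. Cambridge Philos. Soc.*, 44:463–482, 1948.
19. D.B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC'96*, pages 296–303, 1996.
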